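# Sharp Limits on the Transition Scale in Specification Tests Against Logistic Smooth Transition Alternatives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – We determine how far the range of scales can be widened in the supremum score test of a linear autoregression against a logistic smooth transition. Consider bounded stationary data with a bounded density and conditional variance bounded away from zero, which are ν-stable (near epoch dependent) on an iid base at a regular rate ν. The test with trimmed thresholds and scales in $[1,\gamma_n]$, $\gamma_n\to\infty$, has the correct asymptotic size for every such process if and only if $\nu(n)^{2/3}\min\{\log\gamma_n,\sqrt n\}\to0$. In particular, abrupt transitions can be admitted exactly when $\nu(n)=o(n^{-3/4})$. Necessity is shown by martingale differences that are iid on every window of a prescribed length. For autoregressions with iid errors that have a density and four moments, the scale can approach the degenerate value zero without the statistic diverging if and only if the sixth moment is finite. If it is infinite and the error density is smooth, no test comes close to the most powerful tests against all slow transitions.

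## 1 INTRODUCTION

### 1.1 The Scale Range in STAR Tests

A Smooth Transition Autoregression (STAR) moves between two linear regimes at a speed set by a scale $\gamma$. The transition disappears as $\gamma\to0$, and a logistic transition becomes an abrupt threshold as $\gamma\to\infty$. HILL [2008] tests linearity by maximizing a score statistic over the transition parameters. His theory allows martingale difference errors and asks only for ν-stability, with no rate. In his simulations the power is close to that of most powerful tests, for threshold alternatives as well as smooth ones.

That theory covers a fixed compact parameter set which stays away from the degenerate point. Since the true scale is unknown, one would like the set to grow with the sample size. We ask how much growth is possible.

Results for $\gamma=\infty$ use stronger dependence conditions. HANSEN [1996] assumes absolute regularity at a polynomial rate, and KOUL and STUTE [1999] assume bounded conditional densities. For functions of iid shocks, PHANDOIDAEN and RICHTER [2021] handle discontinuous weights when one-step conditional expectations are Hölder continuous. DEDECKER and PRIEUR [2007] treat the unmarked empirical process, and the usual coupling bound delivers their condition when $\nu(m)=O(m^{-3/2-\epsilon})$. TSUKUDA and NISHIYAMA [2020] obtain limits for stationary ergodic data, but in $L_2$, which does not control a supremum. We know of no sharp condition for the threshold test under ν-stability, nor of any for a scale that grows with $n$.

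At the other end, the limit $\gamma\to0$ underlies the polynomial test of LUUKKONEN *et al.* [1988]. CHO *et al.* [2011] and SEONG *et al.* [2019] include the degenerate point in quasi-likelihood ratio tests under sufficient moment conditions.

### 1.2 New Bounds

Our main result is the exact trade-off between the largest scale $\gamma_n$ and the rate of ν-stability. On the class of bounded null processes in Section 2.2, the statistic is $O_p(1+\Delta_n)$, where

$$\Delta_n=\min\{\nu(n)^{2/3}\log\gamma_n,\ n\,\nu(n)^{4/3}\},$$

and the test is valid throughout the class if and only if $\Delta_n\to0$. This condition does not depend on the number of lags in the transition function. Without a rate, no sequence $\gamma_n\to\infty$ is safe, so the upper bound on the scale in HILL [2008] cannot be relaxed at all.

Necessity comes from a white noise that conducts a bisection search inside narrow bands of its range. The gain from bisection against thresholds is known in online learning: see LITTLESTONE [1988], BEN-DAVID *et al.* [2009] and RAKHLIN *et al.* [2015]. What is new is its embedding in a stationary process at the least possible cost in ν-stability. Sufficiency comes from a maximal inequality, free of logarithmic losses, for the number of observations near any hyperplane (Lemma B.2).

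Our second result concerns autoregressions with iid errors. Under Assumption S below, the lower bound on the scale can be removed precisely when six moments exist. The divergence argument uses nearly orthogonal scores, as HARTIGAN [1985] does for normal mixtures.

The results have limits. Sufficiency for fast transitions is proved only for bounded data on an iid base, whereas HILL [2008] allows a mixing base. We treat only the logistic transition. The counterexamples are worst cases, and we do not claim that they describe economic data.

Section 2 sets up the test. Sections 3 and 4 treat fast transitions and Section 5 slow ones. Proofs are in the appendices. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_r$ is the $L_r$ norm, and $C$ is a finite constant that may change between occurrences.

## 2 STAR FRAMEWORK

### 2.1 Model and Statistic

Let $z_{t-1}=(y_{t-1},\dots,y_{t-p})'$ and $\tilde z_t=(1,z_t')'$, and let $\mathfrak F_t=\sigma(y_s:s\le t)$. The null hypothesis is

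$$H_0:\quad y_t=\phi'\tilde z_{t-1}+\varepsilon_t,\qquad E[\varepsilon_t\mid\mathfrak F_{t-1}]=0.$$

The alternative adds the term $\beta'\tilde z_{t-1}F_\theta(z_{t-1})$, where $\theta=(a,c,\gamma)$,

$$F_\theta(z)=F(\gamma(a'z-c)),\qquad F(u)=1/(1+e^{-u}),$$

and $F_\theta(z)=1\{a'z>c\}$ when $\gamma=\infty$. The direction $a$ ranges over a closed set of unit vectors that contains $e_1=(1,0,\dots,0)'$. This set may be $\{e_1\}$ or the whole sphere. The threshold $c$ ranges over $[-\bar c,\bar c]$, with $\bar c>0$.

Let $\hat\varepsilon_t$ and $\hat g_t(\theta)$ be the least squares residuals of $y_t$ and of $\tilde z_{t-1}F_\theta(z_{t-1})$ on $\tilde z_{t-1}$, for $t=1,\dots,n$. Put $\hat s_n=n^{-1}\sum\hat\varepsilon_t\hat g_t$ and $\hat V=n^{-1}\sum\hat\varepsilon_t^2\hat g_t\hat g_t'$. The statistic of HILL [2008] is

$$T_n(\theta)=n\,\hat s_n(\theta)'\hat V(\theta)^{-1}\hat s_n(\theta)=\sup_{r\in\mathbb R^{p+1}}\frac{\big(\sum_t\hat\varepsilon_t\,r'\hat g_t(\theta)\big)^2}{\sum_t\big(\hat\varepsilon_t\,r'\hat g_t(\theta)\big)^2},\tag{1}$$

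with a generalized inverse and $0/0=0$ if needed. Write $V(\theta)$ for the population version of $\hat V(\theta)$. For a set $\Gamma$ of scales, $\mathcal T_n(\Gamma)$ is the supremum of $T_n$ over $a$, $c$ and $\gamma\in\Gamma$.

We compute $p$-values by the multiplier method of HANSEN [1996]. Replace $\hat s_n$ by $n^{-1}\sum\eta_t\hat\varepsilon_t\hat g_t$, with $\eta_t$ iid $N(0,1)$, and let $\hat H_n$ be the distribution function of the resulting supremum given the data. The test rejects when $1-\hat H_n(\mathcal T_n(\Gamma))\le\alpha$, where $0<\alpha<1$. We call it *valid* for a null process if its rejection probability tends to $\alpha$.

### 2.2 Persistence

**Assumption R.** The sequence $\nu(m)\in(0,1]$ is non-increasing and tends to zero, and $m^\rho\nu(m)$ is non-decreasing for some $\rho\in(0,1)$.

Let $\mathcal P(\nu)$ be the class of processes with the following properties.

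**P.1** $y_t$ is a fixed measurable function of $(\xi_t,\xi_{t-1},\dots)$ for an iid base $\{\xi_t\}$, and
$$\big\|y_t-E[y_t\mid\xi_t,\dots,\xi_{t-m}]\big\|_2=O(\nu(m)).$$

**P.2** $H_0$ holds, and $E[\varepsilon_t^2\mid\mathfrak F_{t-1}]$ is bounded away from zero.

**P.3** $z_t$ has a bounded density, and $0<P(a'z_t>c)<1$ for all admissible $a$ and $c$.

**P.4** $y_t$ is bounded.

P.1 is $L_2$-ν-stability in the sense of HILL [2008, Appendix A]. Assumption R allows arbitrarily slow decay. Short memory is also covered, because P.1 is only an upper bound.

## 3 FAST TRANSITIONS

In this section ν satisfies Assumption R, $\gamma_n\in[1,\infty]$ tends to infinity, and $\mathcal T_n=\mathcal T_n([1,\gamma_n])$. Write

$$\mu_n=\nu(n)^{2/3},\qquad\Delta_n=\mu_n\min\{\log\gamma_n,\ n\mu_n\}.$$

**THEOREM 1** *For every process in $\mathcal P(\nu)$, $\mathcal T_n=O_p(1+\Delta_n)$. If $\Delta_n\to0$, then $\mathcal T_n$ converges in distribution to the supremum of a chi-squared process over all scales in $[1,\infty]$, and the test is valid.*

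For the converse, fix an integer $M\ge p$. Let $G$ be either the uniform law on $[-2\bar c,2\bar c]$ or $N(0,1)$. Call a process a *$G$-noise* if it satisfies P.1 and P.2 with $\phi=0$, and any $M+1$ consecutive observations are iid with law $G$. A uniform $G$-noise belongs to $\mathcal P(\nu)$. A Gaussian one satisfies P.1–P.3.

**THEOREM 2**

*i. If $\limsup\Delta_n>0$, then for every $\eta>0$ there is a $G$-noise whose rejection probability has upper limit at least $1-\eta$. If $\limsup\Delta_n=\infty$, this holds with $\eta=0$.*

*ii. Let $\nu(m)=m^{-b}$ with $0<b<3/4$. Let $\gamma_n=\infty$, or $\gamma_n=\exp(n^\kappa)$ with $\kappa>2b/3$. Then there is a $G$-noise such that $\mathcal T_n\ge\Delta_n/(C\log^4n)$ with probability tending to one. Its rejection probability tends to one.*

**COROLLARY 3**

*i. The test is valid for every process in $\mathcal P(\nu)$ if and only if*
$$\nu(n)^{2/3}\min\{\log\gamma_n,\sqrt n\}\to0.$$
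*For $\gamma_n=\infty$ the condition is $\nu(n)=o(n^{-3/4})$.*

*ii. For every sequence $\gamma_n\to\infty$ there are a rate ν and a Gaussian $G$-noise whose rejection probability has upper limit one.*

*Remark 1:* Smoothness of the transition buys a great deal of robustness. The cap $\gamma_n=n$ is safe whenever $\nu(n)=o((\log n)^{-3/2})$. On the bounded process of Theorem 2.ii with $\gamma_n=\infty$, the capped test is valid while the uncapped test rejects with probability tending to one.

*Remark 2:* Near epoch dependence of size $-1/2$, the customary condition for central limit theorems, does not protect the threshold test. Theorem 2.ii applies to every $b\in(1/2,3/4)$.

## 4 A WHITE NOISE THAT DEFEATS THE TEST

The idea is as follows. Rearranging the observations inside a band of width $w$ costs about $w^{3/2}$ in $L_2$, so P.1 lets a band of width $\mu_n$ carry memory across the whole sample. About $n\mu_n$ observations fall in that band. Splitting them among $K$ bisection steps produces a threshold at which the score sum is of order $(Kn\mu_n)^{1/2}$. The logistic function resolves about $\log\gamma_n$ steps, and there cannot be more steps than observations. This accounts for both terms in $\Delta_n$.

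### 4.1 Construction

We run one search for each $j\ge1$. Search $j$ has a band probability $w_j>0$, a number of stages $K_j\ge1$, a stage length $m_j\ge1$ and a restart probability $\pi_j\in(0,1)$.

The base is $\xi_t=(v_t,(R_{jt},U_{jt})_{j\ge1})$. All components are independent, $v_t\sim G$, $R_{jt}$ is Bernoulli$(\pi_j)$, and $U_{jt}$ is uniform on $[0,1)$. Let $s_t$ be the sign of $v_t$. We require

$$\sum_jw_j\le\min\{1/(2M),\ P(\bar c/2\le|v_t|<\bar c)\}.\tag{2}$$

Choose disjoint half-open intervals $B_j\subset[\bar c/2,\bar c)$ with $P(|v_t|\in B_j)=w_j$. Let $Q_j:[0,1)\to B_j$ be the quantile function of $|v_t|$ given $|v_t|\in B_j$. Its slope lies between $w_j/C$ and $Cw_j$.

Call $t$ a *$j$-probe* if $|v_t|\in B_j$ and none of $|v_{t-1}|,\dots,|v_{t-M}|$ lies in any band. By (2), this event has probability between $w_j/2$ and $w_j$. Any two probes, of whatever types, are more than $M$ dates apart.

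For a starting date $u$, define the stage sums and positions of search $j$ by

$$S_k=\sum_{t=u+(k-1)m_j+1}^{u+km_j}v_{t+1}\,1\{t\text{ is a }j\text{-probe}\},\qquad k=1,\dots,K_j,$$

$$x_k=U_{ju}-2^{-K_j}\sum_{i<k}2^{-i}\zeta_i\pmod 1,\qquad k=1,\dots,K_j+1,$$

where $\zeta_i=1$ if $S_i>0$ and $\zeta_i=-1$ otherwise.

If $t$ is not a probe, set $y_t=v_t$. If $t$ is a $j$-probe, let $u$ be the last date before $t$ with $R_{ju}=1$, and set

$$y_t=s_tQ_j(x_k),\qquad k=\min\{\lceil(t-u)/m_j\rceil,\ K_j+1\}.$$

### 4.2 Properties

**LEMMA 4** *The process is a fixed function of $(\xi_t,\xi_{t-1},\dots)$ and satisfies P.2 with $\phi=0$. Any $M+1$ consecutive values are iid with law $G$. For $m>M$,*
$$\big\|y_t-E[y_t\mid\xi_t,\dots,\xi_{t-m}]\big\|_2^2\le C\sum_jw_j^3(1-\pi_j)^{m-M}.\tag{3}$$

Now let $u\ge1$ be the first restart of search $j$ in the sample. Let $E_{jn}$ be the event that $u+K_jm_j<n$ and search $j$ has no restart in $(u,u+K_jm_j]$.

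**LEMMA 5** *Consider a sequence of pairs $(j,n)$, both tending to infinity, along which $K_j\to\infty$, $m_jw_j\ge1$ and $\gamma_nw_j4^{-K_j}\to\infty$. There are positive constants $c_1,C_1$, depending only on $G$, $p$ and $\bar c$, such that for every $x>0$*
$$\limsup P\Big(E_{jn}\cap\Big\{\mathcal T_n^{1/2}<c_1(K_j^2m_jw_j/n)^{1/2}-x\Big\}\Big)\le C_1/x^2.$$

## 5 SLOW TRANSITIONS AND NEAR DEGENERACY

Although $V(\theta)$ is non-singular at every positive scale, it vanishes as $\gamma\to0$. Whether this matters depends on the tails of the data.

**Assumption S.** $y_t$ is a stationary causal linear AR($p$). Its errors are iid with a density, mean zero and $E\varepsilon_t^4<\infty$.

**THEOREM 6** *Let Assumption S hold. Let $\Gamma_n=(0,1]$, or $\Gamma_n=[\underline\gamma_n,1]$ for any positive sequence $\underline\gamma_n\to0$.*

*i. If $E\varepsilon_t^6<\infty$, then $\mathcal T_n(\Gamma_n)$ converges in distribution and the test is valid.*

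*ii. If $E\varepsilon_t^6=\infty$, then $\mathcal T_n(\Gamma_n)\to\infty$ in probability.*

A better statistic does not remove the difficulty in case ii. Take the null $y_t=\varepsilon_t$. Let $g_\gamma(y_t)$ be the residual from the null projection of $F(\gamma y_t)$ on $(1,y_t)$, scaled to unit variance. For $h>0$ consider

$$y_t=hn^{-1/2}g_\gamma(y_{t-1})+\varepsilon_t,\qquad t=1,\dots,n,\tag{4}$$

with initial values drawn as under the null. Each of these alternatives is a true logistic STAR.

**THEOREM 7** *Let the errors satisfy Assumption S with $E\varepsilon_t^6=\infty$. Suppose their density is $e^\ell$, where $\ell',\ell'',\ell'''$ are bounded, and put $I=E\ell'(\varepsilon_t)^2$. For each fixed $\gamma$, the most powerful level $\alpha$ test against (4) has limiting power $\Phi(h\sqrt I-\Phi^{-1}(1-\alpha))$. Yet for all $h,\eta>0$ there is a finite set $\Gamma\subset(0,1]$ such that every test of asymptotic level $\alpha$ satisfies*
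$$\limsup_{n\to\infty}\ \min_{\gamma\in\Gamma}\ P(\text{rejection under (4)})\le\alpha+\eta.$$

*Remark:* Student's $t$ with five or six degrees of freedom meets these conditions.

## 6 CONCLUSION

For the null processes studied here, each end of the scale range has an exact limit. At the fast end the limit is set by persistence, and compactness is the price of assuming ν-stability without a rate. At the slow end it is set by the sixth moment. The frontier for fast transitions with heavy tailed data, or on a mixing base, remains open.

## Appendix A: Proofs of Main Results

We use two published facts about Vapnik-Chervonenkis (VC) classes.

**(F1)** A VC-subgraph class with envelope $\Psi$ can be covered by at most $(C/\epsilon)^d$ balls of radius $\epsilon\|\Psi\|_{L_r(Q)}$ in $L_r(Q)$. This holds for $r=1,2$, $0<\epsilon<1$ and every probability measure $Q$, with $C$ and $d\ge1$ depending only on the VC index. Under iid sampling with $\|\Psi\|_2<\infty$, the class is Donsker and the expected supremum of its empirical process is at most $C\|\Psi\|_2$ (VAN DER VAART and WELLNER [1996: Theorems 2.6.7, 2.5.2, 2.14.1]).

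**(F2)** A parametric family of sets defined by a fixed finite formula in arithmetic operations, $\exp$ and inequalities is a VC class (WILKIE [1996], LASKOWSKI [1992]). This covers every class below.

**Proof of Theorem 1.** Use the coordinates $\theta=(a,c,\sigma)$ with $\sigma=1/\gamma\in[0,1]$. The parameter set $\Theta$ is then compact. Let $\Theta_n=\{\theta\in\Theta:\sigma\ge1/\gamma_n\}$ and $\theta^{(n)}=(a,c,\max\{\sigma,1/\gamma_n\})$.

**Step 1.** We verify the conditions of Lemma B.1 for $\psi_\theta=\tilde zF_\theta$. Only non-singularity of $V(\theta)$ needs an argument. By P.2, $r'V(\theta)r=0$ implies $r'\tilde zF_\theta(z)=q'\tilde z$ almost surely for some vector $q$.

If $\gamma<\infty$, this identity extends to all of $\mathbb R^p$, because both sides are analytic and $z$ has a density. Moving to infinity in the direction $-a$ from any point gives $q=0$, and then $r=0$. If $\gamma=\infty$, P.3 gives $q=0$ from the set $\{a'z\le c\}$, and then $r=0$ from its complement. This step needs only moments, not P.4, so it also applies to a Gaussian $G$-noise.

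**Step 2.** It remains to control $Z_n(\theta)=n^{-1/2}\sum\varepsilon_t\tilde z_{t-1}F_\theta(z_{t-1})$. Since $(1+x^2)F'(x)$ is bounded, both partial derivatives of $F(u/\sigma)$ are bounded by $C\min\{1/|u|,1/\sigma\}$. Hence, for $z$ in the bounded support and $\theta,\bar\theta\in\Theta_n$ with $|\theta-\bar\theta|\le h$,

$$|F_\theta(z)-F_{\bar\theta}(z)|\le\min\{1,\ Ch/|a'z-c|,\ C\gamma_nh\}.\tag{5}$$

Fix $A\ge1$ and put $h_n=c_0A\mu_n$, with $c_0$ from Lemma B.2. Apply that lemma with $x=An\mu_n$, and cover wider slabs by slabs of half-width $h_n$. This gives an event $\Omega_n$, of probability at least $1-C_0/A^3$, on which every slab of half-width $h\ge h_n$ contains at most $Cnh$ of the points $z_0,\dots,z_{n-1}$.

Sum (5) over dyadic ranges of $|a'z_{t-1}-c|$. On $\Omega_n$ we obtain

$$\frac1n\sum_t|F_\theta-F_{\bar\theta}|^2(z_{t-1})\le C\max\{|\theta-\bar\theta|,h_n\},\tag{6}$$

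$$\frac1n\sum_t|F_\theta-F_{\bar\theta}|(z_{t-1})\le Ch_n\qquad\text{if }|\theta-\bar\theta|\le h_n^2.\tag{7}$$

The vectors $\varepsilon_t\tilde z_{t-1}$ are bounded martingale differences. Let $X$ be a coordinate of $Z_n(\theta)-Z_n(\bar\theta)$, and let $W$ be the left side of (6). Hoeffding's lemma, applied conditionally, gives $E\exp(\lambda X-C\lambda^2W)\le1$ for all real $\lambda$. Therefore, for any $N$ non-random pairs that satisfy $W\le w$ on $\Omega_n$,

$$E\big[1_{\Omega_n}\max|Z_n(\theta)-Z_n(\bar\theta)|\big]\le C(w\log2N)^{1/2}.\tag{8}$$

**Step 3.** Take $2^{-l}$-nets of $\Theta_n$ with at most $C2^{l(p+2)}$ points, and let $\theta_l$ be a nearest net point to $\theta$. Put $l_n=\lceil\log_2(1/h_n)\rceil$. By (6) and (8), the links from $\theta_{l-1}$ to $\theta_l$ contribute at most $C(l2^{-l})^{1/2}$ for $l\le l_n$. For any $l>l_n$, the direct links from $\theta_{l_n}$ to $\theta_l$ contribute at most $C(h_nl)^{1/2}$. We can finish the chain in either of two ways.

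- Take $l=2l_n$. By (7), $|Z_n(\theta)-Z_n(\theta_l)|\le C\sqrt n\,h_n$ on $\Omega_n$.
- If $\gamma_n<\infty$, take $l=l_n+\lceil\log_2\gamma_n\rceil$ and continue through all finer nets. By the last bound in (5), these contribute at most $C\sum_{k>l}\gamma_n2^{-k}\sqrt k\le Ch_n\sqrt l$.

Since $h_nl_n\to0$, the better of the two gives, for every fixed $l_0\ge1$,

$$E\Big[1_{\Omega_n}\sup_{|\theta-\bar\theta|\le2^{-l_0}}|Z_n(\theta)-Z_n(\bar\theta)|\Big]\le C\sum_{l\ge l_0}(l2^{-l})^{1/2}+CA\Delta_n^{1/2}+o(1).$$

As $A$ is arbitrary, $\sup_{\Theta_n}|Z_n|=O_p(1+\Delta_n^{1/2})$. If $\Delta_n\to0$, then $Z_n(\theta^{(n)})$ is stochastically equicontinuous on $\Theta$. Lemma B.1 completes the proof. ∎

**Proof of Lemma 4.** At a probe $t$, the position $x_k$ uses $v_{t'+1}$ only for probes $t'<t$. Probes are never adjacent, so $t'+1<t$. Thus $y_t$ is a function of current and past base variables.

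Let $\mathcal M$ be generated by all the variables $|v_t|$, $R_{jt}$ and $U_{jt}$. Then $y_t=s_t|y_t|$, where $|y_t|$ is determined by $\mathcal M$ and the earlier signs. Hence $E[y_t\mid\mathfrak F_{t-1}]=0$. Also $y_t=v_t$ whenever $|v_t|<\bar c/2$, which bounds the conditional variance from below.

A window of $M+1$ dates contains at most one probe, and its location depends only on the bands in which the $|v_t|$ fall. Given all the $v_t$ and $R_{jt}$, the position $x_k$ is uniform. So within the window, at most one magnitude is replaced by a fresh draw from its conditional law given its band. This preserves the joint law.

Finally, suppose $t$ is a $j$-probe. If search $j$ restarts in $[t-m+M,t-1]$, then $y_t$ is a function of $\xi_{t-m},\dots,\xi_t$. Otherwise, approximate $y_t$ by $v_t$, with error at most $Cw_j$. The second case has probability at most $w_j(1-\pi_j)^{m-M}$. Summing over $j$ gives (3). ∎

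**Proof of Lemma 5.** Write $K,m,w$ for $K_j,m_j,w_j$, and put $\sigma_G^2=Ev_t^2$. The date $u$ and the event $E_{jn}$ depend only on the restart indicators. We condition on these and work on $E_{jn}$.

**Step 1.** We have $ES_k^2\ge mw\sigma_G^2/2$. Conditioning on magnitudes, and using that probes are not adjacent,

$$ES_k^4\le3E\Big(\sum_tv_{t+1}^21\{t\text{ is a }j\text{-probe}\}\Big)^2\le C(mw+m^2w^2)\le C(mw)^2.$$

Symmetry and Hölder's inequality give $ES_k^+\ge(mw)^{1/2}/C$. Since $m\ge1/w\to\infty$, non-adjacent stage sums are eventually independent. By Chebyshev's inequality, with probability tending to one,

$$\sum_{k\le K}S_k^+\ge K(mw)^{1/2}/C.\tag{9}$$

Moreover $\sum_k|S_k|=O_p(K(mw)^{1/2})$.

**Step 2.** With probability at least $1-2^{1-K}$, no reduction modulo one occurs in $x_1,\dots,x_{K+1}$. In that case

$$x_k-x_{K+1}=2^{-K}\sum_{i=k}^K2^{-i}\zeta_i$$

has sign $\zeta_k$ and modulus at least $4^{-K}$. Put $c^*=Q_j(x_{K+1})$ and $F_t=F(\gamma_n(y_t-c^*))$. Averaging $F_t$ over the sign of a probe in stage $k$ gives

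$$f_k=\tfrac12F\big(\gamma_n(Q_j(x_k)-c^*)\big)+\tfrac12F\big(-\gamma_n(Q_j(x_k)+c^*)\big).$$

Therefore

$$\max_{k\le K}\big|f_k-\tfrac121\{S_k>0\}\big|\le\exp(-\gamma_nw4^{-K}/C)\to0.\tag{10}$$

**Step 3.** Let $\mathcal R$ be the set of dates that immediately follow a $j$-probe in $(u,u+Km]$. This set is $\mathcal M$-measurable and contains no probe. Let $\mathcal H$ be generated by $\mathcal M$ and the signs at dates in $\mathcal R$. Then $S_k$, $x_k$ and $c^*$ are $\mathcal H$-measurable. Given $\mathcal H$, all other signs are independent and fair. Decompose

$$\sum_{t=1}^ny_tF_{t-1}=\sum_{k\le K}S_kf_k+\sum_{t\in\mathcal R}v_t\big(F_{t-1}-E[F_{t-1}\mid\mathcal H]\big)+\sum_{t\notin\mathcal R}y_tF_{t-1}.$$

Given $\mathcal H$, the terms of the second sum are independent and centered, and those of the third are martingale differences. Each of these two sums has second moment at most $n\sigma_G^2$. By (9) and (10), the first sum exceeds $K(mw)^{1/2}/C$ with probability tending to one.

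**Step 4.** Replacing $y_t$ by $\hat\varepsilon_t$ changes the total by at most $\sqrt n\{\sum(\hat\phi'\tilde z_{t-1})^2\}^{1/2}$. The sum in braces converges in distribution to $\sigma_G^2\chi^2_{p+1}$. By Lemma B.1, $\sup_\theta\hat V_{11}(\theta)\le2\sigma_G^2$ with probability tending to one. Evaluate (1) at $\theta=(e_1,c^*,\gamma_n)$, with $r$ selecting the intercept coordinate, and apply Chebyshev's inequality to the three error terms. ∎

**Proof of Theorem 2.** In each case below we choose sample sizes $n_j$ such that $n_{j+1}\ge2n_j$, $\sup_j\nu(n_{j+1})/\nu(n_j)<1$ and $\inf_j\Delta_{n_j}>0$. We also choose $D\ge1$ and $\lambda_j\ge2$ with $\lambda_j^2=O(\Delta_{n_j})$. Put $L_j=\Delta_{n_j}/\mu_{n_j}$ and

$$w_j=D\mu_{n_j},\qquad\pi_j=\frac{\lambda_j}{n_j},\qquad K_j=\Big\lfloor\frac{L_j}{4\lambda_j^2}\Big\rfloor,\qquad m_j=\Big\lfloor\frac{n_j}{\lambda_j^2K_j}\Big\rfloor.$$

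After finitely many $j$ are dropped, these values are admissible and (2) holds.

The bound (3) is at most a constant times $\sum_j\nu(n_j)^2e^{-m/n_j}$. The terms with $n_j\ge m$ sum to $O(\nu(m)^2)$ by geometric decay. For $n_j<m$, Assumption R gives $\nu(n_j)\le(m/n_j)\nu(m)$, and $\sum_j(m/n_j)^2e^{-m/n_j}$ is bounded. So P.1 holds and the process is a $G$-noise.

Next, $K_j\to\infty$, and $L_j\le n_j\mu_{n_j}$ gives $m_jw_j\ge1$. Since $L_j\le\log\gamma_{n_j}$ and $L_j\to\infty$,

$$\gamma_{n_j}w_j4^{-K_j}\ge e^{L_j/2}\Delta_{n_j}/L_j\to\infty.$$

Thus Lemma 5 applies along $n=n_j$. For large $j$ and $n_j\le n<2n_j$ we also have

$$\frac{K_j^2m_jw_j}{n}\ge\frac{D\Delta_{n_j}}{32\lambda_j^4},\qquad P(E_{jn})\ge1-e^{-\lambda_j/2}-\frac1{\lambda_j}-o(1).\tag{11}$$

The second bound follows by requiring a restart by date $n_j/2$ and none in the $K_jm_j\le n_j/\lambda_j^2$ dates after the first.

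By Lemma B.1, $\hat H_n$ converges to a distribution function $H$. Since $M\ge p$, this limit is the same for every $G$-noise. Fix $L$ with $H(L)>1-\alpha$. Up to an event of vanishing probability, the test rejects whenever $\mathcal T_n>L$.

For part i, take a sparse subsequence along which $\Delta_n$ is bounded away from zero. Choose a large constant $\lambda_j=\lambda$, then a large $x$ in Lemma 5, and then a large $D$. By (11), $\liminf P(\mathcal T_{n_j}>L)\ge1-\eta$. If $\limsup\Delta_n=\infty$, take a sparse subsequence with $\Delta_{n_j}\to\infty$, and set $D=1$ and $\lambda_j=\Delta_{n_j}^{1/5}$.

For part ii, $\Delta_n$ is a positive power of $n$. Take $n_j=2^j$, $D=1$ and $\lambda_j=j$. Since $\gamma_n$ is non-decreasing, Lemma 5 applies to every $n$, paired with the $j$ for which $n_j\le n<2n_j$. Now (11) gives the claim. ∎

**Proof of Corollary 3.** Since $\Delta_n=\min\{\mu_n\log\gamma_n,(\sqrt n\mu_n)^2\}$, the condition in part i is equivalent to $\Delta_n\to0$. Apply Theorem 1, and Theorem 2.i with uniform $G$.

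For part ii, let $d_k=1/\max\{1,\min(\log\gamma_k,\sqrt k)\}$ and $\nu(m)=\sup_kd_k\min\{1,(k/m)^{1/2}\}$. This rate satisfies Assumption R. Also $\nu(n)\ge d_n$, which gives $\Delta_n\to\infty$. Apply Theorem 2.i. ∎

**Proof of Theorem 6.** Put $u=a'z-c$ and

$$\tau_\gamma(u)=\frac2\gamma\tanh\frac{\gamma u}2,\qquad k_\gamma(u)=\frac{u-\tau_\gamma(u)}{\gamma^2},\qquad\psi_\theta(z)=\big(k_\gamma(u),\ z'\tau_\gamma(u)\big)'.$$

Because $F(\gamma u)=1/2+\gamma\tau_\gamma(u)/4$, the weight $\tilde zF_\theta$ is an invertible linear transform of $\psi_\theta$ plus an affine function of $z$. So $T_n$ and its multiplier version are unchanged if we use $\psi_\theta$.

This weight extends continuously to $\gamma=0$, with value $(u^3/12,\,z'u)'$. Since $|\tau_\gamma'|\le1$ and $0\le k_\gamma'(u)\le u^2/4$,

$$|\psi_\theta(z)|\le C(1+|z|)^3,\qquad|\psi_\theta(z)-\psi_\theta(\bar z)|\le C|z-\bar z|(1+|z|+|\bar z|)^2.\tag{12}$$

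**Part i.** At $\gamma=0$, no non-trivial combination of the coordinates of $\psi_\theta$ is affine. For $\gamma>0$, Step 1 of the proof of Theorem 1 applies. So Lemma B.1 holds on the compact set with $\gamma\in[0,1]$. By continuity, adding $\gamma=0$ to $(0,1]$ leaves the suprema unchanged whenever $\hat V$ is everywhere non-singular. It remains to prove that $n^{-1/2}\sum\varepsilon_t\psi_\theta(z_{t-1})$ is stochastically equicontinuous.

Let $z_t^{(m)}=E[z_t\mid\varepsilon_t,\dots,\varepsilon_{t-m}]$. Then $\|z_t-z_t^{(m)}\|_6\le Cq^m$ for some $q<1$. The centered terms

$$\varepsilon_t\big\{\psi_\theta(z_{t-1}^{(m+1)})-\psi_\theta(z_{t-1}^{(m)})\big\}$$

split into $m+3$ iid subsequences. By (F2), their coordinates come from VC-subgraph classes that do not depend on $m$. By (12) and Hölder's inequality, their envelope has $L_2$ norm at most $Cq^m$.

By (F1), the expected supremum of their normalized sum is therefore at most $C(m+3)q^m$, which is summable in $m$. For fixed $m$, the process built from $z^{(m)}$ is a finite sum of empirical processes over Donsker classes. Equicontinuity follows.

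**Part ii.** Take $a=e_1$ and $c=0$. Since $Ey_t^6=\infty$, Fatou's lemma gives $\|k_\gamma(y_{t-1})\|_2\to\infty$ as $\gamma\to0$. But $|k_\gamma(y)|\le|y|^3/12$. So the unit vectors $k_\gamma/\|k_\gamma\|_2$ tend to zero pointwise, and hence weakly in $L_2$.

Their projections on the span of $\tilde z_{t-1}$ then tend to zero in norm. Consequently the normalized residuals $g_\gamma$ of $F(\gamma y_{t-1})$ on $\tilde z_{t-1}$ also tend weakly to zero. For any $N\ge2$ we can thus choose scales $\gamma^1,\dots,\gamma^N\in(0,1]$, one after another, with

$$|Eg_{\gamma^i}g_{\gamma^k}|\le1/N\qquad(i\ne k).\tag{13}$$

These scales eventually lie in $\Gamma_n$. By (1), $\mathcal T_n(\Gamma_n)$ is then at least the largest of $N$ squared studentized scores. The scores converge jointly to standard normal variables whose correlations obey (13). By Slepian's inequality, the maximum of such variables tends to infinity in probability as $N\to\infty$. ∎

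**Proof of Theorem 7.** Under the null, $E\ell'(y_t)=0$ and $E\ell''(y_t)=-I$. A Taylor expansion shows that the log likelihood ratio of (4) equals

$$-hn^{-1/2}\sum_t\ell'(y_t)g_\gamma(y_{t-1})-h^2I/2+o_p(1).$$

The martingale central limit theorem, the Neyman-Pearson lemma and Le Cam's third lemma give the first claim.

Let $\Gamma$ consist of the scales in (13), and let $\bar L_n$ be the average of their likelihood ratios. Under the null, $\bar L_n$ converges in distribution to a variable $\bar L$ with mean one and variance at most $e^{h^2I}/N+e^{h^2I/N}-1$. For any test, average power minus size is at most

$$E(\bar L_n-1)^+=E(1-\bar L_n)^+\to E(1-\bar L)^+.$$

The limit is below $\eta$ for large $N$. ∎

## Appendix B: Supporting Lemmata

The first lemma collects standard steps. In it, all statistics are formed with a general weight $\psi_\theta$ in place of $\tilde zF_\theta$, and $Z_n(\theta)=n^{-1/2}\sum\varepsilon_t\psi_\theta(z_{t-1})$. The set $\Theta$ is compact. Suprema are taken over $\Theta_n=\{\theta^{(n)}:\theta\in\Theta\}\subset\Theta$, where $\theta^{(n)}\to\theta$ uniformly.

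**LEMMA B.1** *Let $y_t$ be stationary and ergodic, satisfy $H_0$ and have four moments, and let $z_t$ have a density. Suppose that $\psi_\theta(z_t)$ is almost surely continuous at each $\theta$, and that $V(\theta)$ is non-singular on $\Theta$. Suppose also that the coordinates of $\psi_\theta$ form VC-subgraph classes with an envelope $\Psi$ such that $E[(1+\varepsilon_t^2)\Psi(z_{t-1})^2]<\infty$. Then:*

*i. $\hat V\to V$ uniformly in probability, and $\sup T_n=O_p(1)(1+\sup|Z_n|^2)$.*

*ii. $\hat H_n\to H$ uniformly in probability. Here $H$ is the continuous distribution function of the supremum over $\Theta$ of a chi-squared process, and it depends on the data only through the law of $(\varepsilon_t,z_{t-1})$.*

*iii. If $Z_n(\theta^{(n)})$ is stochastically equicontinuous, then $\sup T_n$ converges in distribution to $H$ and the test is valid.*

A *slab* of half-width $h$ is a set $\{z:|a'z-c|\le h\}$, for any unit vector $a$ and any real $c$. Let $N_n(h)$ be the largest number of the points $z_1,\dots,z_n$ that lie in one such slab.

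**LEMMA B.2** *Under Assumption R, P.1, P.3 and P.4, there are constants $c_0,C_0>0$ such that, for all $n\ge1$ and $x>0$,*
$$P\big(N_n(c_0x/n)>x\big)\le C_0\,n^3\nu(n)^2/x^3.$$

**Proof of Lemma B.1.** Let $\hat\Pi(\theta)$ be the least squares coefficient matrix of $\psi_\theta$ on $\tilde z$. Then, exactly,

$$\sqrt n\,\hat s_n(\theta)=Z_n(\theta)-\hat\Pi(\theta)\,n^{-1/2}\sum_t\varepsilon_t\tilde z_{t-1}.$$

The ergodic theorem holds uniformly over a dominated family on a compact parameter set that is almost surely continuous at each point. Moreover

$$\max_t|\hat\varepsilon_t-\varepsilon_t|\le|\hat\phi-\phi|\max_t|\tilde z_{t-1}|=o_p(1).$$

So $\hat\Pi$, $\hat V$ and the sample covariance kernels converge uniformly in probability to continuous limits. By compactness, $V^{-1}$ is bounded. This proves i.

Given the data, $n^{-1/2}\sum\eta_t\hat\varepsilon_t\psi_\theta(z_{t-1})$ is Gaussian, and its covariance kernel converges uniformly. By (F1), its covering numbers in its own standard deviation metric are at most $O_p(1)\epsilon^{-d}$. Dudley's entropy bound gives conditional equicontinuity. Hence the standardized multiplier score converges conditionally to a continuous centered Gaussian process. The norm of a non-zero centered Gaussian element of a separable Banach space has a continuous distribution (TSIRELSON [1975]). This proves ii.

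For fixed $\theta$, $E|Z_n(\theta^{(n)})-Z_n(\theta)|^2\to0$. The central limit theorem for stationary ergodic martingale differences therefore gives the same finite dimensional limits as in ii. Together with equicontinuity, this yields convergence to $H$, and the $p$-value is asymptotically uniform. ∎

**Proof of Lemma B.2.** It suffices to treat $n=2^k$. Rounding $n$ up to a power of two only halves $c_0$ and multiplies $C_0$ by eight. By Assumption R, the bound in P.1 also holds for the vector $z_t$. By P.3 and P.4, there is $C_2$ such that every slab of half-width $3h$ has probability at most $C_2h$. Put

$$c_0=1/(4e^2C_2),\qquad h=c_0x/n,\qquad\Lambda=n^3\nu(n)^2/x^3,\qquad\delta_j=1/(100j^2).$$

We prove $P(N_n(h)>x)\le C_0\Lambda$ by induction on $k$. No constant $C$ below depends on $C_0$.

Take $C_0\ge\nu(1)^{-2}$. The claim is then trivial if $x\ge n$, if $\Lambda\ge1$, or if $k=0$. In the remaining cases, Assumption R gives

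$$x\ge n^{1/3}/C,\qquad\Lambda\ge n^{-2}/C.\tag{14}$$

**Step 1: Successive decoupling.** For $j=1,\dots,k$, cut $\{1,\dots,n\}$ into $2^j$ blocks of length $m_j=n2^{-j}$. Give the block $J=(u,u+m_j]$ the window $W_J=(u-m_j,u+m_j]$. For $t\in J$, compute $z_t^j$ in the same way as $z_t$, but from a base that equals $\xi$ on $W_J$ and equals a fresh independent copy $\xi^J$ elsewhere. Put $z^0_t=z_t$. Within any block, $z^j$ has the same law as $z$.

For a block $J$ of level $j$, consider the pair

$$\big((z_t^{j-1})_{t\in J},\ (z_t^j)_{t\in J}\big).$$

The window $W_J$ lies inside the window of the parent block. So the two members of the pair use the same base variables on $W_J$ and independent ones before it. The pair is therefore exchangeable, and

$$E|z_t^{j-1}-z_t^j|^2\le C\nu(m_j)^2\le C4^j\nu(n)^2.$$

Sort the blocks of level $j$ into four classes by their index modulo four. Within a class the parents have disjoint windows, so the pairs are independent.

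Say that $t$ *moves* at level $j$ if $|z_t^{j-1}-z_t^j|>\delta_jh$. By Markov's inequality, the number $D_j$ of moving dates satisfies

$$E[D_j]/(\delta_jx)\le C4^j\delta_j^{-3}\Lambda.\tag{15}$$

Let $h_j=h(1+\delta_1+\dots+\delta_j)\le2h$. Let $M_j$ be the largest number of points $z_t^j$ in a slab of half-width $h_j$, so that $M_0=N_n(h)$. For a slab $S$ of half-width $h_{j-1}$, put

$$X_J(S)=\sum_{t\in J,\ t\text{ moves}}\big(1\{z_t^{j-1}\in S\}-1\{z_t^j\in S\}\big).$$

A point of $S$ that does not move stays in the concentric slab of half-width $h_j$. Hence

$$M_{j-1}\le M_j+\sup_S\sum_JX_J(S),\qquad\sum_J|X_J(S)|\le M_{j-1}+M_j.\tag{16}$$

In Steps 2 and 3 we show that, outside an event of probability $(C_0/2+C)\Lambda$,

$$\sum_JX_J(S)\le\delta_j\sum_J|X_J(S)|+12\delta_jx\qquad\text{for all }j\text{ and }S.\tag{17}$$

**Step 2: No block is crowded.** Let $\epsilon=(1-\rho)/3$ and $x_j=2^{-\epsilon j}x$. For $j\ge2$ we have $2h\le c_0x_j/m_j$. Apply the induction hypothesis to both members of every pair, and use $\nu(m_j)\le2^{\rho j}\nu(n)$:

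$$P\Big(\sup_{J,S}|X_J(S)|>x_j\Big)\le2^{j+1}C_0\frac{m_j^3\nu(m_j)^2}{x_j^3}\le2C_0\Lambda\,2^{-(1-\rho)j}.$$

Choose $j_0\ge2$, depending only on $\rho$, so that these bounds sum over $j\ge j_0$ to at most $C_0\Lambda/2$.

For $j<j_0$, inequality (17) holds whenever $D_j\le\delta_jx$. By (15), the exceptions at these levels have total probability at most $C\Lambda$.

**Step 3: Cancellation across blocks.** Fix $j\ge j_0$ and one of the four classes. In this step, sums and suprema over $J$ run over that class, and $D\le D_j$ is its number of moving dates. Let $\mathcal E$ be the event that

$$\sup_{J,S}|X_J(S)|\le x_j\quad\text{and}\quad\sup_S\sum_J\big(X_J(S)-\delta_j|X_J(S)|\big)>3\delta_jx.$$

Swapping the two members of a pair changes the sign of $X_J$ and leaves the moving dates unchanged. The pairs are independent and exchangeable. So $P(\mathcal E)$ is unaltered if each $X_J$ is multiplied by an independent fair sign $\omega_J$.

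Condition on the pairs, and suppose that $\sup|X_J(S)|\le x_j$. If $D\le\delta_jx$, the event is impossible. Otherwise, apply (F1) to the $2D$ points $z_t^{j-1}$, $z_t^j$ at the moving dates. There are at most $(CD/(\delta_jx))^d$ slabs of half-width $h_{j-1}$ such that every slab of that half-width disagrees with one of them on at most $\delta_jx$ of these points. Passing to that slab changes $\sum_J(\omega_JX_J-\delta_j|X_J|)$ by at most $2\delta_jx$.

For a fixed slab and $\lambda=2\delta_j/x_j$,

$$E_\omega\exp\Big(\lambda\sum_J(\omega_JX_J-\delta_j|X_J|)\Big)\le\exp\Big(\sum_J\big(\tfrac12\lambda^2X_J^2-\lambda\delta_j|X_J|\big)\Big)\le1.$$

So the sum exceeds $\delta_jx$ with probability at most $\exp(-2\delta_j^22^{\epsilon j})$. Take a union bound over the covering slabs, and use $\min\{1,y\}\le y^{1/d}$. The conditional probability of the event is at most

$$\frac{CD}{\delta_jx}\exp\big(-2\delta_j^22^{\epsilon j}/d\big).$$

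This bound is linear in $D$, so (15) gives

$$P(\mathcal E)\le C4^j\delta_j^{-3}\exp\big(-2\delta_j^22^{\epsilon j}/d\big)\,\Lambda.$$

The sum over all levels and classes is at most $C\Lambda$. Adding the inequalities for the four classes proves (17).

**Step 4: The last level.** The points $z_t^k$ are iid over odd $t$, and also over even $t$. On the bounded support, every slab of half-width $2h$ lies in one of at most $Cn^{p+1}$ fixed slabs of half-width $3h$. For each fixed slab and each parity, the count is binomial with mean at most $C_2c_0x$. It exceeds $x/4$ with probability at most $(4eC_2c_0)^{x/4}=e^{-x/4}$. By (14),

$$P(M_k>x/2)\le Cn^{p+1}e^{-x/4}\le C\Lambda.$$

**Step 5: Conclusion.** Outside the exceptional events, (16) and (17) give

$$(1-\delta_j)(M_{j-1}+6x)\le(1+\delta_j)(M_j+6x),\qquad j=1,\dots,k.$$

Since $\prod_j(1+\delta_j)/(1-\delta_j)<1.04$ and $M_k\le x/2$, we obtain $M_0+6x<6.76x$, and so $M_0<x$. Thus $P(N_n(h)>x)\le(C_0/2+C)\Lambda$. Taking $C_0\ge2C$ closes the induction. ∎
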